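# Regrowing a forest of randomized trees from its own variable importances

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable importances are often fed back into the forest that produced them: variables are sampled in proportion to their importance, and the forest is grown again. We ask whether this process settles, and on what, for the Mean Decrease Impurity (MDI) importances of randomized trees in asymptotic conditions. We first show that these importances are the gradient of a harmonic sum of the information missed by random subspaces. Reweighting is therefore a descent method, and we determine how large its step may be. If the inputs are independent given the output, the full step always converges. With $r$ relevant variables, the largest step that always converges is of order $1/\log r$ for independent inputs, and of order $1/\sqrt r$, up to a factor $\sqrt{\log r}$, for arbitrary inputs. The full step already fails on the parity of three bits, and it can be chaotic. Every limit retains all the information about the output and discards irrelevant variables and noisy copies.

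## 1 Motivation

A forest of randomized trees involves two distributions over the input variables. One is used to draw the split variables and is usually uniform. The other is given by the normalized variable importances. Since the second says which variables matter, it is tempting to use it in place of the first and start again. Iterative Random Forests (Basu et al., 2018) do so in order to stabilize the forest and reveal high-order interactions.

The first round of this loop is well understood for totally randomized trees. Louppe et al. (2013) showed that each MDI importance is then a combination of conditional mutual informations, whose coefficients come from the uniform choice of the split variables. Once that choice follows the importances, the coefficients depend on the quantities that they define. To our knowledge, it has not been asked whether the resulting sequence converges.

In this work, we answer this question in the setting of Louppe et al. (2013), for all distributions. The answer depends on how far the weights move at each round, and interactions are what limits this step. Section 2 gives the setting and earlier work. Section 3 identifies the quantity that reweighting tries to minimize, and section 4 describes the possible limits. Section 5 contains the main results, on convergence and its failure. Section 6 works out two examples and section 7 concludes.

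## 2 Background

We first define weighted trees and their importances, and then the reweighting procedure.

### 2.1 Weighted randomized trees

Let $V=\{X_1,\dots,X_p\}$ be the inputs and $Y$ the output, all with finitely many values, and assume $I(V;Y)>0$. We identify variables with their indices. For $B\subseteq V$, let

$$v(B)=\frac{I(B;Y)}{I(V;Y)},\qquad \Delta_m(B)=v(B\cup\{m\})-v(B)=\frac{I(X_m;Y|B)}{I(V;Y)}\ge0 .$$

As in Kohavi and John (1997), $X_m$ is *relevant* if $\Delta_m(B)>0$ for some $B$, and *strongly relevant* if $\Delta_m(V\setminus\{m\})>0$. We write $V_R$ for the set of relevant variables and $r$ for its size. A set $S$ is *sufficient* if $v(S)=1$. Weights $w\in[0,\infty)^p$ are *admissible* if their support is sufficient, and *normalized* if they sum to one. We write $w(A)=\sum_{m\in A}w_m$.

In a *$w$-weighted tree*, each node draws one of the variables not yet used on its branch, with probability proportional to $w$, and has one child for each value of that variable. A branch ends when it has used all variables of positive weight. For an infinite sample and an infinite forest, the MDI importance is

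$$Imp_w(X_m)=E\sum_{t\text{ split on }X_m}P(t)\,I(X_m;Y|t),$$

where the expectation is over the tree and $P(t)$ is the probability of reaching node $t$. For admissible $w$, the normalized importances $\Phi_m(w)=Imp_w(X_m)/I(V;Y)$ sum to one. Uniform weights give the totally randomized trees of Louppe et al. (2013), for which $\Phi$ is the Shapley value of $v$ (Sutera et al., 2021).

### 2.2 Reweighting

Given positive normalized weights $w^0$ and a *step* $\eta\in(0,1]$, we study the sequence

$$w^{n+1}=(1-\eta)\,w^n+\eta\,\Phi(w^n).\tag{1}$$

Relevant variables keep positive weights at every round, so every $w^n$ is admissible.

Weighted forests were proposed by Amaratunga et al. (2008). The full step $\eta=1$ is the update of Basu et al. (2018), here with one candidate variable per node. These authors choose the number of rounds by cross-validation. Tian and Feng (2021) and Huynh-Thu and Geurts (2021) also learn sampling weights, but from an explicit criterion rather than from importances.

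The closest theoretical results come from other fields. The vector $\Phi(w)$ is a weighted Shapley value of the dual of the game $v$ (Kalai and Samet, 1987; Monderer et al., 1992). Fixed points of such maps are called *proper Shapley values*. Vorob'ev and Liapunov (1998) introduced them for games with nonnegative Möbius coefficients, and van den Brink et al. (2015) proved their existence for all monotone games. When the coefficients are nonnegative, the full step is an EM algorithm for a concave log-likelihood, whose convergence is classical (Turnbull, 1976; Cover, 1984). For forests the coefficients have both signs, even when the inputs are independent given $Y$. We know of no convergence theorem that covers this case.

## 3 Variable importances as a gradient

For normalized $w$, let $S_q$ be the random subspace formed by $q$ independent draws from $w$. The information about $Y$ that it misses is $H(Y|S_q)-H(Y|V)=I(V;Y)(1-v(S_q))$. We define the *harmonic risk* of $w$ as

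$$R(w)=\sum_{q=1}^{\infty}\frac1q\,E[1-v(S_q)].\tag{2}$$

By Möbius inversion, there are unique real numbers $c_A$, indexed by the nonempty $A\subseteq V$, such that

$$1-v(B)=\sum_{A:\,A\cap B=\emptyset}c_A\qquad\text{for all }B\subseteq V.\tag{3}$$

**Theorem 1.** *The harmonic risk is finite exactly when $w$ is admissible, and it then equals*

$$R(w)=-\sum_{A:\,c_A\ne0}c_A\ln w(A).\tag{4}$$

*This formula extends $R$ analytically to a neighborhood of all admissible weights. At normalized admissible weights,*

$$\Phi_m(w)=w_m\,\rho_m(w),\qquad\text{where}\quad \rho_m(w)=-\frac{\partial R}{\partial w_m}(w)=\sum_{q=0}^\infty E\,\Delta_m(S_q).\tag{5}$$

*Proof.* See Appendix B. □

The importance of a variable thus measures how much the random subspaces, of all sizes together, would gain from a small relative increase of its weight. This applies in particular to the importances of totally randomized trees.

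Equation 1 now reads $w_m^{n+1}=w_m^n\,(1+\eta(\rho_m(w^n)-1))$, which is a multiplicative gradient step on $R$. The risk is in general not convex, and its curvature is unbounded. It is therefore not clear that any fixed step works for all distributions.

## 4 Relevant and irrelevant variables at equilibrium

We call *equilibrium* a normalized admissible $w$ such that $\rho_m(w)\le1$ for all $m$. Since $\sum_m w_m\rho_m=1$, this forces $\rho_m=1$ on the support of $w$, and hence $\Phi(w)=w$. Such a forest samples each variable exactly according to its importance.

**Lemma 2.** *Equilibria exist. If the sequence of Equation 1 converges, its limit is an equilibrium.*

*Proof.* See Appendix C. □

We say that $X_j$ is a *noisy copy* of $X_i$ if $v(\{j\})<v(\{i\})$ and if, given $X_i$, it is independent of $Y$ and the remaining inputs taken together.

**Proposition 3.** *Let $w$ be an equilibrium.*

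1. *Strongly relevant variables have positive weight. Irrelevant variables and noisy copies have weight zero.*
2. *If the inputs are independent, then $w$ is the only equilibrium and its support is $V_R$.*
3. *If the inputs are independent given $Y$, then for every $S\subseteq V$, $w$-weighted trees pruned at depth $q$ retain on average a fraction at least $v(S)-|S|/(q+1)$ of $I(V;Y)$.*

*Proof.* See Appendix C. □

Reweighting therefore changes what importances mean. Totally randomized trees credit every relevant variable, whereas an equilibrium selects a sufficient subset. In the third case, the depth that its trees need is governed by the size of the smallest sufficient set, however many redundant variables there are.

## 5 Convergence of the importances

We first give steps that guarantee convergence, and then show that much larger steps fail. We finally consider the full step and other impurity measures.

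### 5.1 Steps that always converge

If $r=1$, then $\Phi$ is constant and convergence is immediate. We thus assume $r\ge2$ and set $\ell=2\ln(4r)$.

**Theorem 4.** *For all positive initial weights, $R(w^n)$ is nonincreasing, and $w^n$ and $\Phi(w^n)$ converge to the same equilibrium, in each of the following cases:*

1. *the inputs are independent given $Y$, and $\eta\le1$;*
2. *the inputs are independent, and $\eta\le1/(50\,\ell)$;*
3. *the distribution is arbitrary, and $\eta\le1/(50\sqrt{r\ell})$.*

*Proof.* See Appendix D. □

These conditions do not involve the initial weights, the cardinalities of the variables or the number of irrelevant variables. The proof of the third case only uses the monotonicity of $v$, so the same iteration converges for every monotone cooperative game.

The difficulty is that weights can be arbitrarily small and spread over many scales. The proof rests on a dichotomy. If much importance goes to variables whose weights are far too small, then the step makes large progress. Otherwise, a variable of small weight is rarely tested before the information about $Y$ has been collected, so changing its weight hardly perturbs the forest.

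### 5.2 Steps that are too large

In a *two-group problem*, the inputs form two groups of $N$ variables, and $v(B)$ only depends on how many variables $B$ contains from each group. Weights equal to $a/N$ in the first group and $(1-a)/N$ in the second keep this form under reweighting. If $\varphi(a)$ is the total normalized importance of the first group, Equation 1 becomes

$$a^{n+1}=(1-\eta)\,a^n+\eta\,\varphi(a^n).\tag{6}$$

**Theorem 5.** *Let $\mathcal H_r=1+\frac12+\dots+\frac1r$.*

1. *Let the inputs be $r$ independent fair bits and let $Y$ be their parity. If $\eta>2(r-1)/(r\mathcal H_r-1)$, then $w^n$ fails to converge for almost every $w^0$.*
2. *For every even $r$, there is a two-group problem with $r$ inputs and a binary output such that, if $12/\sqrt r\le\eta\le1$, then $a^n$ fails to converge for all but countably many $a^0$.*

*Proof.* See Appendix E. □

Define the *critical step* $\eta^*(r)$ of a class of distributions as the supremum of the steps that give convergence from all positive initial weights, for all its members with at most $r$ relevant variables. Theorems 4 and 5 together yield Table 1.

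| Inputs | Critical step |
|---|---|
| Independent given $Y$ | $\eta^*(r)=1$ |
| Independent | $\dfrac1{100\ln(4r)}\le\eta^*(r)\le\dfrac2{\ln r}$ |
| Arbitrary | $\dfrac1{71\sqrt{r\ln(4r)}}\le\eta^*(r)\le\dfrac{12}{\sqrt{r-1}}$ |

**Table 1:** The three regimes of reweighting.

Independent inputs, usually the easy case for importances, are here harder than redundant ones. Among redundant variables, the credit goes to the one tested first, so a large weight is rewarded. In an interaction, the credit goes to the variable tested last, so a large weight is penalized and the update can overshoot.

### 5.3 The full step

Without damping, oscillation between two states is not the only way to fail. Any continuous one-dimensional map can be approximated.

**Theorem 6.** *For every continuous $\gamma:[0,1]\to[0,1]$ and every $\varepsilon\in(0,1/2)$, there is a two-group problem with a binary output such that $|\varphi-\gamma|\le\varepsilon$ on $[\varepsilon,1-\varepsilon]$. In particular, there is a single distribution for which reweighting with $\eta=1$ has cycles of every period and is chaotic in the sense of Li and Yorke (1975).*

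*Proof.* See Appendix F. □

### 5.4 Other impurity measures

For the Gini index or the variance, let $v(B)$ be the normalized decrease of impurity obtained by conditioning on $B$. This function is again nondecreasing. For independent inputs, Hoeffding's decomposition writes $v(B)$ as a sum of nonnegative terms indexed by the subsets of $B$. Hence $\Delta_m$ is nondecreasing on sets that exclude $m$, which is all that we use of independence.

In our counterexamples, the conditional law of $Y$ given any inputs is either uniform or degenerate, so $v$ is the same for the three impurities. All results thus carry over, except those on inputs independent given $Y$, whose proofs need the entropy.

## 6 Illustration on a noisy copy and on a parity

Consider first the example of Louppe et al. (2013, section 5.3), in which $X_1$ determines $Y$ and $X_2$ is a noisy copy of $X_1$. With $v(\{2\})=1-\epsilon$, we have

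$$R(w)=-(1-\epsilon)\ln(w_1+w_2)-\epsilon\ln w_1,$$

and so $w_2^n=(1-\eta\epsilon)^n\,w_2^0$. Masking, which these authors obtain from the competition between split candidates, here builds up over the rounds with a single candidate.

Consider next $Y=X_1\oplus X_2\oplus X_3$ with independent fair bits. By Theorem 5, any step above $8/9$ fails. For weights $(a,\frac{1-a}2,\frac{1-a}2)$, the importance of $X_1$ is the probability that it is tested last, which is $\phi(a)=(1-a)^2/(1+a)$. Table 2 shows the resulting weights.

| Round | 0 | 1 | 2 | 3 | 4 | 7 | 8 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|
| $\eta=1$ | 0.400 | 0.257 | 0.439 | 0.219 | 0.501 | 0.102 | 0.732 | 0.007 | 0.978 |
| $\eta=1/2$ | 0.400 | 0.329 | 0.334 | 0.333 | 0.333 | 0.333 | 0.333 | 0.333 | 0.333 |

**Table 2:** Weight of $X_1$ for the parity of three bits.

A direct computation gives

$$\phi(\phi(a))-a=\frac{2a(1-a)(3a-1)}{2+a+a^3}.$$

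With the full step and any $a^0\neq1/3$, the even rounds therefore tend to one of 0 and 1, and the odd rounds to the other. Although the three variables play identical roles, $X_1$ ends up receiving alternately all of the importance and none of it.

## 7 Conclusions

We showed that reweighting a forest by its MDI importances is a gradient method for the harmonic risk of its random subspaces (section 3), and that its limits select sufficient sets of variables (section 4). It converges for every distribution under a damping that depends only on the number of relevant variables. Redundancy alone requires no damping, independent inputs require a logarithmic one, and general inputs a square-root one (section 5).

Several questions remain. Our bounds for arbitrary inputs differ by a factor of order $\sqrt{\log r}$, and we do not know which is tight. Our trees draw one candidate per node and use multiway splits, so the theorems do not directly apply to the guided binary trees of Basu et al. (2018). Finally, the effect of finite samples and finite forests on the loop remains to be studied.

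---

# Supplementary materials

## A Notations and a representation by clocks

Let $w$ be admissible, not necessarily normalized. Give each variable an independent exponential clock $T_m$ of rate $w_m$, with $T_m=\infty$ if $w_m=0$, and let $B(t)=\{m:T_m\le t\}$. From now on, $t$ denotes time.

Along the branch followed by any fixed input vector, the order of the tests has the same law as the order of the clocks. This law does not depend on the input vector. Averaging over the values of the tested variables thus gives $\Phi_m=E\,\Delta_m(\{j:T_j<T_m\})$ when $w_m>0$. With $g_m(t)=E\,\Delta_m(B(t)\setminus\{m\})$, and since $\Delta_m(B)=0$ when $m\in B$,

$$\Phi_m(w)=\int_0^\infty w_me^{-w_mt}g_m(t)\,dt=w_m\int_0^\infty E\,\Delta_m(B(t))\,dt.\tag{7}$$

**The pivot.** Let $U$ be uniform on $(0,1)$ and independent of the clocks. Let $\tau=\inf\{t:v(B(t))>U\}$, and let $J$ be the variable whose clock rings at time $\tau$. On the event $\{J=m\}$, the time $\tau=T_m$ has sub-probability density $w_me^{-w_mt}g_m(t)$. In particular, $P(J=m)=\Phi_m$.

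**Second derivatives.** Irrelevant variables do not affect $v$, and hence affect neither $\tau$, $J$, $\Phi$ nor formula 4. Let us restrict to $V_R$, take positive weights $w=e^\theta$, and set $M_{mj}=\partial\Phi_m/\partial\theta_j$. By Appendix B, which does not use this paragraph, $-M$ is the Hessian of $\theta\mapsto R(e^\theta)$. So $M$ is symmetric. Its rows sum to zero because $\Phi$ is invariant under scaling. Therefore

$$\frac{d^2}{ds^2}R(e^{\theta+su})=\sum_{m<j}M_{mj}\,(u_m-u_j)^2,\tag{8}$$

with $M$ evaluated at $\theta+su$. The signs of the terms are known in two cases. Let $m\notin B$.

* For independent inputs, $I(X_m;Y|B)=H(X_m)-H(X_m|Y,B)$ is nondecreasing in $B$. Then $g_m(t)$ is a nondecreasing function of the products $w_jt$, $j\ne m$. By Equation 7, $M_{mj}\ge0$ for $j\neq m$, and $R(e^\theta)$ is convex in $\theta$.
* For inputs independent given $Y$, $I(X_m;Y|B)=H(X_m|B)-H(X_m|Y)$ is nonincreasing in $B$. In the same way, $R(e^\theta)$ is concave in $\theta$.

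## B Proof of Theorem 1

*Proof.* Let $S$ be the support of $w$. If $S$ is not sufficient, then $1-v(S_q)\ge1-v(S)>0$ for all $q$, and the series in Equation 2 diverges.

If $S$ is sufficient, Equation 3 gives $\sum_{A\subseteq C}c_A=1-v(V\setminus C)=0$ for all $C\subseteq V\setminus S$. By induction, $c_A=0$ for all $A$ disjoint from $S$. Thus $w(A)>0$ whenever $c_A\ne0$, and formula 4 is analytic near $w$. All sums below run over these sets $A$.

By Equation 3, $E[1-v(S_q)]=\sum_Ac_A(1-w(A))^q$. Dividing by $q$ and summing gives Equation 4. Equation 3 also gives $\Delta_m(B)=\sum_{A\ni m}c_A\mathbf 1\{A\cap B=\emptyset\}$, whence

$$\int_0^\infty E\,\Delta_m(B(t))\,dt=\sum_{A\ni m}c_A\int_0^\infty e^{-w(A)t}dt=\sum_{A\ni m}\frac{c_A}{w(A)}=-\frac{\partial R}{\partial w_m}.$$

With Equation 7, this shows that $\Phi_m=w_m\rho_m$ and $\rho_m\ge0$ at all admissible weights, normalized or not. For normalized weights,

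$$\sum_{q\ge0}E\,\Delta_m(S_q)=\sum_{A\ni m}c_A\sum_{q\ge0}(1-w(A))^q=\sum_{A\ni m}\frac{c_A}{w(A)}.\qquad\square$$

The series in Equation 2 has nonnegative continuous terms, so $R$ is lower semicontinuous on the closed simplex. Its finite sublevel sets are therefore compact sets of admissible weights.

## C Proofs of Lemma 2 and Proposition 3

*Proof of Lemma 2.* By the last remark, $R$ has an admissible minimizer on the simplex. At that point there is a $\lambda$ such that $\rho_m\le\lambda$ for all $m$, with equality on the support. Since $\sum_mw_m\rho_m=1$, we have $\lambda=1$, so the minimizer is an equilibrium.

Suppose now that $w^n\to w$, and let $S$ be the support of $w$. By Equation 1, $\Phi(w^n)\to w$. Under $w^n$, the variables of $S$ are tested before all others with probability tending to one. Hence $\sum_{m\in S}\Phi_m(w^n)\to v(S)$, and $v(S)=1$. So $w$ is admissible and $\rho$ is continuous at $w$.

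If $\rho_m(w)>1$, then $X_m$ is relevant and $w^n_m>0$ for all $n$. From some round on, $w_m^n$ would grow geometrically, which is impossible. □

*Proof of Proposition 3.* (1) A sufficient set contains every strongly relevant variable. An irrelevant variable has $\rho_m=0$, and so lies outside the support. If $X_j$ is a noisy copy of $X_i$, then $v(B\cup\{j\})\le v(B\cup\{i,j\})=v(B\cup\{i\})$ for every $B$. Thus $\Delta_j\le\Delta_i$, strictly at $B=\emptyset=S_0$. Equation 5 gives $\rho_j<\rho_i\le1$, and hence $w_j=0$.

(2) Since $\Delta_m$ is nondecreasing on sets that exclude $m$, every relevant variable is strongly relevant. By (1), every equilibrium has support $V_R$. On $\mathbb R^{V_R}$, the function $R(e^\theta)+\ln\sum_me^{\theta_m}$ is convex by Appendix A. Its second term is strictly convex on every line not parallel to $(1,\dots,1)$. For normalized $w$, its gradient at $\theta=\ln w$ is $w-\Phi(w)$. Two equilibria thus give two minimizers. They must be proportional, and hence equal.

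(3) Here $\Delta_m$ is nonincreasing on all sets, so $v(S)-v(S_q)\le\sum_{m\in S}\Delta_m(S_q)$. The terms $E\,\Delta_m(S_q)$, $q\geq0$, are nonincreasing and sum to $\rho_m\le1$. The term of index $q$ is thus at most $1/(q+1)$, and $E\,v(S_q)\ge v(S)-|S|/(q+1)$. Finally, a branch can be generated by drawing variables independently from $w$ and skipping repetitions. Its first $q$ tests then include $S_q$. □

## D Proof of Theorem 4

Fix one round, with weights $w$ and next weights $w'$. Quantities written without an argument are evaluated at $w$. Call $X_m$ *starved* if $\rho_m>3$, and set

$$d_m=\min(\rho_m,3)-1\in[-1,2],\qquad D=\sum_m\Phi_md_m,\qquad\sigma=\sum_{m\text{ starved}}\Phi_m.$$

Subtracting $\sum_mw_m(\rho_m-1)=0$ from $D$ gives $D=\sum_mw_m\psi(\rho_m)$, where $\psi(\rho)=(\rho-1)^2$ for $\rho\le3$ and $\psi(\rho)=\rho+1$ for $\rho>3$. Comparing term by term,

$$\sum_mw_md_m^2\le D,\qquad\sum_m\Phi_md_m^2\le4D,\qquad\sigma\le D.\tag{9}$$

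We show in each of the three cases that

$$R(w)-R(w')\ge\eta D/8,\tag{10}$$

and deduce convergence in D.5.

### D.1 Inputs independent given the output

We use the concavity of $R(e^\theta)$, and then that of the logarithm:

$$R(w)-R(w')\ge\sum_{m\in V_R}\Phi_m\ln(1-\eta+\eta\rho_m)\ge\eta\sum_{m\in V_R}\Phi_m\ln\rho_m=\eta\sum_{m\in V}w_m(\rho_m\ln\rho_m-\rho_m+1).$$

Now $\rho\ln\rho-\rho+1\ge(\sqrt\rho-1)^2\ge\psi(\rho)/8$. For $\rho\le3$, the second inequality holds because $(\sqrt\rho+1)^2\le8$. For $\rho\ge3$, it holds because $(\sqrt\rho-1)^2/(\rho+1)$ is increasing. This proves Equation 10.

### D.2 A bound on the time of the pivot

In the two other cases, $\eta\le1/50$. Since $R$ is nonincreasing in each weight and $w'_m\ge w_m(1+\eta d_m)$, it suffices to prove Equation 10 with $w'_m$ replaced by $w_m(1+\eta d_m)$. These weights need not be normalized. By Appendix A, we may also drop the irrelevant variables, which changes neither $\sum_m\Phi_md_m$ nor the validity of Equation 9. In D.2 to D.4, all sums thus run over the $r$ relevant variables.

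Let $h(t)=P(\tau>t)$ and $\tilde h(t)=\max(h(t)-4\sigma/3,\,0)$.

**Lemma 7.** *For all $m$ and $t>0$,*

$$P(\tau>t,\ T_m>t)\le e^{-w_mt/2}\,h(t/2).\tag{11}$$

*Moreover, $\int_0^\infty\tilde h\le6r\ell$ and $h(t)\le4\sigma/3+6r\ell/t$.*

*Proof.* The event $\{\tau>t/2\}$ is determined by $U$ and $B(t/2)$. Since the clocks are memoryless,

$$P(\tau>t,\ T_m>t)\le P(\tau>t/2,\ T_m>t)=e^{-w_mt/2}\,P(\tau>t/2,\ T_m>t/2),$$

which gives Equation 11.

Next, write $h(t)=\sum_mP(J=m,\ T_m>t)$ and distinguish three kinds of terms.

* The starved variables contribute at most $\sigma$ in total.
* Any other variable with $w_mt\le\ell$ contributes at most $\Phi_m\le3w_m$.
* By Equation 11, a variable with $w_mt>\ell$ contributes at most $e^{-\ell/2}h(t/2)=h(t/2)/(4r)$.

Adding up and subtracting $4\sigma/3$, we obtain

$$\tilde h(t)\le3\sum_mw_m\mathbf 1\{w_mt\le\ell\}+\tfrac14\,\tilde h(t/2).$$

The integral of $\tilde h$ is finite because $\tau\le\max_mT_m$. Integrating gives $\int\tilde h\le3r\ell+\frac12\int\tilde h$, that is, $\int\tilde h\le6r\ell$. As $\tilde h$ is nonincreasing, $t\,\tilde h(t)\le6r\ell$. □

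### D.3 Independent inputs

Let $u_m=\ln(1+\eta d_m)$ and $\kappa(s)=R(we^{su})$ for $s\in[0,1]$. Since $\eta\le1/50$, we have $u_m\ge\eta d_m-\eta^2d_m^2$ and $u_m^2\le1.05\,\eta^2d_m^2$. By Equation 9,

$$-\kappa'(0)=\sum_m\Phi_mu_m\ge\eta D-4\eta^2D.$$

A superscript $s$ will denote evaluation at $we^{su}$. The matrix $M^s$ has nonnegative off-diagonal entries and zero row sums, so Equation 8 gives

$$\kappa''(s)\le2\sum_mu_m^2\,(-M^s_{mm}).$$

We differentiate Equation 7, in which $g_m$ does not depend on $w_m$:

$$-M^s_{mm}=\int_0^\infty(x-1)\,e^{-x}g^s_m(x/w^s_m)\,dx\le\int_0^\infty x\,e^{-x}g^s_m(x/w^s_m)\,dx.$$

Each ratio $w_j^s/w_j$ lies in $[1-\eta,1+2\eta]$. By the monotonicity of $g_m$, it follows that $g_m^s(x/w_m^s)\le g_m(\lambda x/w_m)$, where $\lambda=(1+2\eta)/(1-\eta)$. We substitute $y=\lambda x$ and use $\lambda\ge1$ and $1-1/\lambda\le3\eta$. With $Z=w_mT_m$ under the original weights,

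$$-M^s_{mm}\le\int_0^\infty y\,e^{3\eta y}\,e^{-y}g_m(y/w_m)\,dy=E\big[\mathbf 1\{J=m\}\,Ze^{3\eta Z}\big]\le\ell\,E\big[\mathbf 1\{J=m\}\,e^{Z/\ell}\big].$$

The last step uses $Z\le\ell e^{Z/(2\ell)}$ and $3\eta\le1/(2\ell)$.

For $y\ge\ell$, Lemma 7 gives

$$P(J=m,\ Z>y)\le e^{-y/2}\,h\big(y/(2w_m)\big)\le e^{-y/2}\,(4\sigma/3+12rw_m).$$

Since $\ell\ge4$, we also have $\int_\ell^\infty\ell^{-1}e^{y/\ell-y/2}dy=e^{1-\ell/2}/(\ell/2-1)\le e/(4r)$. Therefore

$$E\big[\mathbf 1\{J=m\}\,e^{Z/\ell}\big]\le e\,\Phi_m+\int_\ell^\infty\frac{e^{y/\ell}}{\ell}\,P(J=m,\ Z>y)\,dy\le e\Big(\Phi_m+3w_m+\frac{\sigma}{3r}\Big).$$

By Equation 9 and $\sum_m d_m^2\le4r$,

$$\kappa''(s)\le2.1\,\eta^2\,e\,\ell\,\big(4+3+\tfrac43\big)D\le50\,\ell\eta^2D.$$

Taylor's formula yields $\kappa(0)-\kappa(1)\ge\eta D\,(1-4\eta-25\ell\eta)\ge\eta D/8$, as required.

### D.4 Arbitrary inputs

We first bound the probability $\delta_m=P(T_m\le\tau)$ that $X_m$ is tested no later than the pivot. Conditioning on $T_m$,

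$$\delta_m=\int_0^\infty w_me^{-w_mt}\,P\big(v(B(t)\setminus\{m\})\le U\big)\,dt=w_m\int_0^\infty P(\tau>t,\ T_m>t)\,dt=w_m\,E\min(T_m,\tau).$$

By Lemma 7,

$$\delta_m\le w_m\int_0^\infty e^{-w_mt/2}\Big(\frac{4\sigma}3+\tilde h(t/2)\Big)dt\le\frac{8\sigma}3+12\,r\ell\,w_m.$$

With Equation 9 and $\ell\ge4$, this gives

$$\sum_m\delta_md_m^2\le\frac{32}3\,r\sigma+12\,r\ell D\le16\,r\ell D.\tag{12}$$

We now compare two forests through the relative entropy of their explorations stopped at $\tau$, a device used in percolation by Dewan and Muirhead (2023). For $0\le s\le\eta$, let $w_m^s=w_m(1+sd_m)$. Let $P_s$ be the law, under these rates, of the record made of $U$ and of the names and times of the clocks that ring in $[0,\tau]$. The set of possible records does not depend on $s$, and $J$ is a function of the record. The density of $P_s$ is

$$p_s=\prod_m(w^s_m)^{\mathbf 1\{T_m\le\tau\}}\exp\big(-w^s_m\min(T_m,\tau)\big).$$

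Using $\delta_m=w_mE\min(T_m,\tau)$, and $x-\ln(1+x)\le x^2$ for $x\ge-1/2$, we get

$$\mathrm{KL}(P_0\|P_s)=\sum_m\delta_m\big(sd_m-\ln(1+sd_m)\big)\le s^2\sum_m\delta_md_m^2.$$

Put $z=s\sqrt{r\ell}\le1/50$. The squared Hellinger distance $\Gamma^2=\int(\sqrt{p_s}-\sqrt{p_0})^2$ is at most the relative entropy. Equation 12 thus gives $\Gamma^2\le16z^2D$.

By Theorem 1, in the unnormalized form proved in Appendix B,

$$-\frac{d}{ds}R(w^s)=\sum_m\Phi_m(w^s)\,\frac{d_m}{1+sd_m}=E_sf,\qquad\text{where } f=\frac{d_J}{1+sd_J}.$$

We have $|f|\le2$, $|f|\le2|d_J|$ and $f\ge d_J-2sd_J^2$. By Equation 9, $E_0f^2\le16D$ and $E_0f\ge(1-8s)D\ge(1-4z)D$. Writing

$$p_s-p_0=2\sqrt{p_0}\,(\sqrt{p_s}-\sqrt{p_0})+(\sqrt{p_s}-\sqrt{p_0})^2$$

and applying the Cauchy–Schwarz inequality, we obtain

$$|E_sf-E_0f|\le2\Gamma\sqrt{E_0f^2}+2\Gamma^2\le(32z+32z^2)D.$$

Hence $E_sf\ge(1-36z-32z^2)D\ge D/8$. Integrating over $s\in[0,\eta]$ proves Equation 10.

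### D.5 Convergence of the whole sequence

By Equation 10, all iterates lie in the compact set $\{R\le R(w^0)\}$, on which every $\rho_m$ is at most some $\bar\rho\ge1$. To handle limits on the boundary of the simplex, let $y^n_m=\sqrt{w^n_m}$ and

$$F(y)=R(y_1^2,\dots,y_p^2)+\|y\|^2.$$

This function is analytic near every iterate and every limit point, and $F(y^n)=R(w^n)+1$. Its partial derivatives are $2y_m(1-\rho_m)$.

Since $(\rho-1)^2\le\bar\rho\,\psi(\rho)$ on $[0,\bar\rho]$, we have $\|\nabla F(y^n)\|^2\le4\bar\rho D$ at round $n$. Since $|\sqrt{1+x}-1|\le|x|$ for $x\ge-1$, we have $\|y^{n+1}-y^n\|\le\frac\eta2\|\nabla F(y^n)\|$. Equation 10 therefore implies

$$F(y^n)-F(y^{n+1})\ge\frac{\eta\,\|\nabla F(y^n)\|^2}{32\bar\rho}\ge\frac{\|\nabla F(y^n)\|\,\|y^{n+1}-y^n\|}{16\bar\rho}.\tag{13}$$

We conclude by the argument of Absil et al. (2005). Let $y^*$ be a limit point, so that $e_n=F(y^n)-F(y^*)$ decreases to zero. If some $e_n$ is zero, Equation 13 shows that the sequence is constant from then on.

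Otherwise, we use Łojasiewicz's inequality for analytic functions. It provides $\alpha\in(0,1)$, $C>0$ and a ball around $y^*$ on which $|F(y)-F(y^*)|^{1-\alpha}\le C\|\nabla F(y)\|$. Whenever $y^n$ is in this ball,

$$e_n^\alpha-e_{n+1}^\alpha\ge\alpha\,e_n^{\alpha-1}(e_n-e_{n+1})\ge\frac{\alpha}{16\bar\rho\,C}\,\|y^{n+1}-y^n\|.$$

Start from an index where both $\|y^n-y^*\|$ and $e_n$ are small enough. Summing these inequalities shows that the sequence never leaves the ball and has finite length. So $w^n$ converges. Its limit is an equilibrium by Lemma 2, and $\Phi(w^n)$ has the same limit by Equation 1. □

## E Proof of Theorem 5

We need a known fact from secret sharing (Benaloh and Leichter, 1988; Farràs et al., 2017), whose short proof we recall.

**Lemma 8.** *Every nondecreasing set function $v$ with $v(\emptyset)=0$ and $v(V)=1$ arises from a distribution with finitely-valued inputs and a binary output.*

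*Proof.* Let $Y$ be a fair bit and $U$ an independent uniform variable on $(0,1)$. The family $\mathcal A=\{B:v(B)>U\}$ is closed under taking supersets and has finitely many possible values. For each $B\in\mathcal A$ separately, draw $|B|$ bits uniformly subject to their parity being $Y$, and give one to each member of $B$. Let $X_m$ consist of $\mathcal A$ and of the bits given to $m$.

Given $\mathcal A$, a set in $\mathcal A$ determines $Y$. Any other set lacks a bit of every draw, and is therefore independent of $Y$. Hence $I(B;Y)=P(B\in\mathcal A)=v(B)$ bits. □

*Proof of Theorem 5.* (1) Here $\Phi_m$ is the probability that $X_m$ is tested last. The uniform vector is an equilibrium by symmetry. By Lemma 2 and Proposition 3, it is the only possible limit. For weights $(b,1,\dots,1)$,

$$\Phi_1=\prod_{k=1}^{r-1}\frac{k}{k+b},$$

whose logarithmic derivative at $b=1$ is $1-\mathcal H_r$. At uniform weights, the diagonal entries of $M$ thus equal $-(\mathcal H_r-1)/r$. Its other entries are equal to one another, and its rows sum to zero.

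The Jacobian of $\Phi$ at this point is $rM$. On vectors that sum to zero, the derivative of the update map is therefore multiplication by

$$1-\eta-\eta\,\frac{r(\mathcal H_r-1)}{r-1}=1-\eta\,\frac{r\mathcal H_r-1}{r-1}<-1.$$

The uniform vector is thus repelling, and a sequence can only converge to it by reaching it in finitely many rounds. The $n$-th iterate of the update map is analytic on the open simplex. It is not constant, since its derivative at the uniform vector is nonzero. The preimage of that vector therefore has measure zero, and so does the union of these preimages over $n$.

(2) Let $r=2N$. There is nothing to prove unless $r\ge144$, so we assume $N\ge72$. Let $k=\lceil N/2\rceil$. Set $v(B)=1$ if $B$ contains at least $k$ variables of each group, and $v(B)=0$ otherwise. Lemma 8 provides a distribution with this $v$.

The pivot lies in the group that is last to reach $k$ variables. Hence

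$$\varphi(a)=P\Big(\ln Z_1-\ln Z_2>\ln\frac a{1-a}\Big),$$

where $Z_1,Z_2$ are independent copies of the $k$-th smallest $Z$ of $N$ standard exponential variables. This function extends continuously to $[0,1]$ and is decreasing, with $\varphi(1/2)=1/2$. So $1/2$ is the only possible limit of $a^n$. Moreover, $\varphi'(1/2)=-4\int\xi^2$, where $\xi$ is the density of $\ln Z$.

The variable $Z$ is a sum of independent exponential variables of rates $N,\dots,N-k+1$, all larger than $N/2$. Its mean $\mu$ is at least $1/2$, and its variance is at most $2\mu/N\le4\mu^2/N$. By Chebyshev's inequality, $|Z/\mu-1|\le4/\sqrt N$ with probability at least $3/4$.

Since $\ln\frac{1+x}{1-x}\le2x\ln3$ on $[0,\frac12]$, this event confines $\ln Z$ to an interval of length at most $9/\sqrt N$. The Cauchy–Schwarz inequality gives $\int\xi^2\ge(3/4)^2\sqrt N/9$, and so $\varphi'(1/2)\le-\sqrt N/4$.

For $\eta\ge12/\sqrt r>8/\sqrt N$, the map in Equation 6 thus has derivative smaller than $-1$ at $1/2$. A convergent sequence must then reach $1/2$ in finitely many rounds. The iterates of this map are rational by Theorem 1, and nonconstant, so only countably many $a^0$ do so. □

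## F Proof of Theorem 6

*Proof.* For $x,x'>0$, define

$$\Lambda(x,x')=\ln x'+\int_0^{\ln(x/x')}\gamma\Big(\frac{e^z}{1+e^z}\Big)dz.$$

Then $x\,\partial_x\Lambda=\gamma(\frac x{x+x'})$ and $x'\partial_{x'}\Lambda=1-\gamma(\frac x{x+x'})$. So $\Lambda$ is of class $C^1$ and nondecreasing in both arguments. It also satisfies $\Lambda(tx,tx')=\Lambda(x,x')+\ln t$.

Let $\chi$ be a nondecreasing $C^1$ function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $\pi,\pi'\in(0,1)$, set

$$G(\pi,\pi')=\chi\big(\Lambda(-\ln(1-\pi),\,-\ln(1-\pi'))\big).$$

To a set with $k$ variables of the first group and $k'$ of the second, assign the value $v(k,k')=G(\frac{k+1}{N+2},\frac{k'+1}{N+2})$. This function is nondecreasing. Since $\Lambda(x,x)=\ln x$, we have $v(0,0)=0$ and $v(N,N)=1$ for large $N$, so Lemma 8 applies.

Scale the clocks so that their rates are $a$ in the first group and $1-a$ in the second. Let $k_t,k'_t$ count those that have rung by time $t$. By Equation 7,

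$$\varphi(a)=\int_0^\infty a\,E\Big[(N-k_t)\big(v(k_t+1,k'_t)-v(k_t,k'_t)\big)\Big]dt,\tag{14}$$

where the bracket is read as zero if $k_t=N$.

Put $\Lambda_a(t)=\Lambda(at,(1-a)t)$. Choose $0<t_0<t_1$ such that $\Lambda_a(t_0)\le-1$ and $\Lambda_a(t_1)\ge2$ for all $a\in[\varepsilon,1-\varepsilon]$. The following limits, as $N\to\infty$, are uniform in these $a$ and in $t\in[t_0,t_1]$.

By Hoeffding's inequality, $(k_t/N,k'_t/N)$ lies within $N^{-1/4}$ of $(1-e^{-at},1-e^{-(1-a)t})$ in each coordinate, except with probability at most $4e^{-2\sqrt N}$. The bracket in Equation 14 is at most $N$, so this exceptional event is negligible. Since $\partial_\pi G$ is uniformly continuous on compact subsets of $(0,1)^2$, the integrand converges to

$$a\,e^{-at}\,\partial_\pi G\big(1-e^{-at},1-e^{-(1-a)t}\big)=\frac{\gamma(a)}t\,\chi'(\Lambda_a(t))=\gamma(a)\,\frac d{dt}\chi(\Lambda_a(t)).$$

The integral over $[t_0,t_1]$ thus tends to $\gamma(a)$. The rest of the integral is at most

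$$P(\tau\le t_0)+P(\tau>t_1)=E\,v(B(t_0))+1-E\,v(B(t_1)),$$

which tends to zero by the same concentration bound. This proves the first claim.

For the second, take $\gamma(0.3)=\gamma(0.7)=0.2$, $\gamma(0.5)=0.8$ and $\varepsilon=0.05$. Then $\varphi(0.3)<0.3$, $\varphi(0.5)>0.7$ and $\varphi(0.7)<0.3$. Both groups consist of relevant variables, so $\varphi$ maps $(0,1)$ continuously into itself.

By the intermediate value theorem, there is $b\in(0.3,0.5)$ with $\varphi(b)=0.7$, and then $a\in(0.3,b)$ with $\varphi(a)=b$. Writing $\varphi^j$ for the $j$-th iterate, we have

$$\varphi^3(a)<a<\varphi(a)<\varphi^2(a).$$

Theorem 1 of Li and Yorke (1975) states that a continuous map of an interval into itself with such a point has periodic points of every period and an uncountable scrambled set. This is the second claim. □
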